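# An Exact Form of Jacobian Consistency for Fischer–Burmeister-Type Smoothing Functions in Weighted Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted Fischer–Burmeister-type complementarity functions with parameter $\tau\in(0,4)$ on an arbitrary Euclidean Jordan algebra of rank $r$. The weight is any fixed element of the symmetric cone, and the smoothing term is $\mu^2e$. We prove that, at every point and for every $\mu>0$, the Jacobian of the smoothing function equals the midpoint of two Jacobians of the unsmoothed function. These are taken at distance $\sqrt r\,\mu$ in the norm associated with $\tau$. The smoothed Jacobian therefore lies in the Goldstein subdifferential of radius $\sqrt r\,\mu$, and no smaller radius works at all points. Jacobian consistency follows, even when the point varies with $\mu$. We also give an exact formula for the distance from the smoothed Jacobian to the Clarke subdifferential. On simple algebras, we determine its order in $\mu$ and derive a sharp bound on the smoothing parameter.

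## 1. Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with unit element $e$ and symmetric cone $\mathcal K$. Given a weight $w\in\mathcal K$ and a continuously differentiable map $F:V\times V\times\mathbb R^m\to V\times\mathbb R^m$, the weighted symmetric cone complementarity problem (WSCCP) asks for $(x,s,y)$ with

$$x\circ s=w,\qquad F(x,s,y)=0,\qquad x\in\mathcal K,\quad s\in\mathcal K. \tag{1}$$

Examples of $\mathcal K$ are the nonnegative orthant, the second-order cone (SOC), the positive semidefinite cone, and their products.

Weighted complementarity problems were introduced by Potra [1] as a model for equilibrium problems. Chi, Gowda, and Tao [2] studied the solvability of the linear problem on Euclidean Jordan algebras. Tang and Zhang [3] solved weighted problems by a smoothing Newton method based on a one-parameter class of functions.

A smoothing method uses the Jacobian of a smooth approximation in place of a generalized Jacobian. Chen, Qi, and Sun [4] showed that fast local convergence can be retained if the former approaches the Clarke subdifferential as the smoothing parameter tends to zero. This property is called Jacobian consistency. Kanzow and Pieper [5] used it for the Fischer–Burmeister (FB) function on the orthant. For smoothings of the natural residual, it was proved on SOCs by Hayashi, Yamashita, and Fukushima [6] and on symmetric cones by Kong, Sun, and Xiu [7].

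The results closest to ours concern FB-type functions on SOCs. Ogasawara and Narushima [8] treated the FB function, Chi, Wan, and Hao [9] an unweighted one-parameter class, and Liu, Chi, Yang, and Cui [10] a weighted function. These papers prove consistency at a fixed point and estimate the distance to the subdifferential there. A stronger property, in which the point moves with the parameter, is known as gradient consistency. Burke, Hoheisel, and Kanzow [11] proved it for a class of convolution smoothings. For general definable smoothings, Schechtman [12] obtained it on a dense open set.

Fix $\tau\in(0,4)$. We consider the weighted form of the Kanzow–Kleinmichel family [13],

$$\varphi(x,s):=x+s-\sqrt{x^2+s^2+(\tau-2)\,x\circ s+(4-\tau)w}, \tag{2}$$

and, for $\mu>0$, its smoothing function

$$\varphi_\mu(x,s):=x+s-\sqrt{x^2+s^2+(\tau-2)\,x\circ s+(4-\tau)w+\mu^2e}. \tag{3}$$

The choice $\tau=2$, $w=0$ gives the FB function. The choice $\tau=3$ on an SOC gives the functions of [10].

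Our main contribution is to replace the limit in the definition of Jacobian consistency by an identity. For each $\zeta=(x,s)$ we construct a direction $d$, whose length does not depend on $\zeta$, such that

$$\varphi_\mu'(\zeta)=\tfrac12\big[\varphi'(\zeta+\mu d)+\varphi'(\zeta-\mu d)\big]\qquad\text{for all }\mu>0.$$

This holds on every symmetric cone, for every $w\in\mathcal K$ and every $\tau\in(0,4)$. We have not found it in the literature, even for SOCs. Theorem 1 deduces an inclusion in the Goldstein subdifferential with the best possible radius, and consistency along moving points. Theorem 2 computes the distance that [8–10] estimate. It also corrects the parameter bound of [10] (Remark 3).

The idea of averaging two opposite perturbations comes from [10], which builds on [8]. There the perturbations are $(x,s\pm\mu e)$, and the average is identified only in the limit. The new step is a choice of direction that makes the average exact.

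Section 2 collects background material. Section 3 studies the smoothing function and constructs the direction $d$. Section 4 proves the two theorems and gives some consequences, and Section 5 concludes.

Throughout, $V$ carries the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Product spaces carry the product inner product, and linear maps carry the operator norm. For self-adjoint operators, $B\preceq C$ means that $C-B$ is positive semidefinite, and $B^\dagger$ is the Moore–Penrose inverse. We write $\operatorname{dist}(M,\mathcal S)=\inf_{N\in\mathcal S}\|M-N\|$. On an SOC, our inner product is twice the usual one, which does not affect the norms of linear maps $V\times V\to V$.

## 2. Preliminaries

The following facts are taken from Chapters II–IV of [14].

Put $L(x)h=x\circ h$ and $P(x)=2L(x)^2-L(x^2)$. Both operators are self-adjoint, $P(x)e=x^2$, and $P(x)\mathcal K\subset\mathcal K$.

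Each $x\in V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$, where $c_1,\dots,c_r$ is a Jordan frame. The frame is orthonormal and determines an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, with $V_{ii}=\mathbb Rc_i$ and

$$L(x)=\tfrac12(\lambda_i+\lambda_j)I,\qquad P(x)=\lambda_i\lambda_jI\qquad\text{on }V_{ij}. \tag{4}$$

In particular, $L(x)$ and $P(x)$ are positive definite for $x\in\operatorname{int}\mathcal K$. The square root is continuous on $\mathcal K$. By the inverse function theorem it is smooth on $\operatorname{int}\mathcal K$, with derivative $\frac12L(\sqrt x)^{-1}$.

The algebra $V$ is a direct sum of simple algebras. If $V$ is simple and $i<j$, then $V_{ij}$ contains an element $h$ with $h^2=c_i+c_j$. In particular, $V_{ij}\neq\{0\}$.

For an idempotent $c$, the space $V$ is the orthogonal sum of the eigenspaces $V(c,1)$, $V(c,\frac12)$, $V(c,0)$ of $L(c)$. The spaces $V(c,1)$ and $V(c,0)$ are subalgebras that annihilate each other, and multiplication by their elements preserves $V(c,\frac12)$. A product of two elements of $V(c,\frac12)$ lies in $V(c,1)+V(c,0)$.

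We also use the complex Jordan algebra $V_{\mathbb C}=V+iV$. An element $\nu$ of $V$ or $V_{\mathbb C}$ is invertible if and only if $P(\nu)$ is invertible. For invertible $\nu$ and $\gamma$, one has [14, Section II.3]

$$\nu^{-1}=P(\nu)^{-1}\nu,\qquad P(\nu^{-1})=P(\nu)^{-1},\qquad (P(\gamma)\nu)^{-1}=P(\gamma^{-1})\nu^{-1}. \tag{5}$$

Let $G$ be locally Lipschitz. Its B-subdifferential $\partial_BG(z)$ consists of all limits of $G'(z_k)$, where $z_k\to z$ and $G$ is differentiable at each $z_k$. Its Clarke subdifferential is the compact set $\partial G(z)=\operatorname{conv}\partial_BG(z)$ [15].

**Definition 1** (see [4]). Let $G_\mu$, $\mu>0$, be continuously differentiable maps converging pointwise to $G$ as $\mu\downarrow0$. The family is *Jacobian consistent* if $\operatorname{dist}(G_\mu'(z),\partial G(z))\to0$ as $\mu\downarrow 0$, for every $z$.

## 3. Smoothing Function

For $\zeta=(x,s)\in V\times V$, set

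$$Q(\zeta):=x^2+s^2+(\tau-2)x\circ s,\qquad v=v(\zeta):=Q(\zeta)+(4-\tau)w,\qquad S\zeta:=x+s.$$

The linear change of variables

$$T\zeta=(a,b):=\Big(\tfrac{\sqrt\tau}{2}(x+s),\ \tfrac{\sqrt{4-\tau}}{2}(x-s)\Big) \tag{6}$$

is invertible and gives $Q(\zeta)=a^2+b^2$. Hence $v\in\mathcal K$, and we may define

$$\omega:=\sqrt v,\qquad \omega_\mu:=\sqrt{v+\mu^2e},\qquad \mathcal I:=\{\zeta:\ v(\zeta)\in\operatorname{int}\mathcal K\}.$$

Since $TT^*=\operatorname{diag}(\frac\tau2I,\frac{4-\tau}2I)$, we have

$$\|T\|=\kappa:=\sqrt{\max\{\tau,4-\tau\}/2}.$$

The norm associated with $\tau$ is

$$\|\zeta\|_\tau:=\|T\zeta\|=\sqrt{\operatorname{tr}Q(\zeta)}=\big(\|x\|^2+\|s\|^2+(\tau-2)\langle x,s\rangle\big)^{1/2}.$$

Finally, define $A(\zeta):V\times V\to V$ by

$$A(\zeta):=\Big[L\big(x+\tfrac{\tau-2}2s\big),\ L\big(s+\tfrac{\tau-2}2x\big)\Big]=[L(a),\,L(b)]\,T. \tag{7}$$

This operator depends linearly on $\zeta$, and

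$$v(\zeta+d)=v(\zeta)+2A(\zeta)d+Q(d). \tag{8}$$

**Lemma 1.** *One has $\varphi(x,s)=0$ if and only if $x,s\in\mathcal K$ and $x\circ s=w$.*

*Proof.* We have $(x+s)^2-v=(4-\tau)(x\circ s-w)$. Thus $\varphi(x,s)=0$ means that $x+s\in\mathcal K$ and $x\circ s=w$. This condition does not involve $\tau$, and for $\tau=2$ the assertion is [2, Proposition 1(iv)]. ∎

The next lemma is auxiliary. The Lipschitz continuity of the FB function on Euclidean Jordan algebras is due to Kong, Tunçel, and Xiu [16]. We prove the operator inequality in the form that we need.

**Lemma 2.** *Let $a,b\in V$ and $\omega\in\mathcal K$ satisfy $\omega^2-a^2-b^2\in\mathcal K$. Then $L(a)^2+L(b)^2\preceq L(\omega)^2$.*

*Proof.* Replacing $\omega$ by $\sqrt{\omega^2+t^2e}$ and letting $t\to0$, we may assume that $\omega\in\operatorname{int}\mathcal K$. Put

$$g=\sqrt{\omega^2-a^2-b^2},\qquad B=P(a)+P(b)+P(g),\qquad N=P(\omega^{-1})B.$$

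Then $N\mathcal K\subset\mathcal K$ and $Ne=P(\omega^{-1})\omega^2=e$. So $te\pm h\in\mathcal K$ implies $te\pm Nh\in\mathcal K$. Take $h$ to be an eigenvector of $N$ and $t=\max_i|\lambda_i(h)|$. This shows that every real eigenvalue of $N$ lies in $[-1,1]$.

The operator $N$ is similar to the self-adjoint operator $P(\omega)^{-1/2}BP(\omega)^{-1/2}$. Hence $B\preceq P(\omega)$, and

$$2\big(L(a)^2+L(b)^2+L(g)^2\big)=B+L(\omega^2)\preceq P(\omega)+L(\omega^2)=2L(\omega)^2.\qquad∎$$

**Lemma 3.** *The following statements hold.*

(i) *For $\mu>0$, the function $\varphi_\mu$ is smooth, with*

$$\varphi_\mu'(\zeta)=S-L(\omega_\mu)^{-1}A(\zeta),\qquad \|L(\omega_\mu)^{-1}A(\zeta)\|\le\kappa. \tag{9}$$

*The function $\varphi$ is smooth on the open set $\mathcal I$, where $\varphi'(\zeta)=S-L(\omega)^{-1}A(\zeta)$.*

(ii) *$\|\varphi_\mu(\zeta)-\varphi(\zeta)\|\le\sqrt r\,\mu$, and $\varphi$ is globally Lipschitz.*

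(iii) *The range of $A(\zeta)$ is contained in the range of $L(\omega)$. If $c$ is the sum of the spectral idempotents of $\omega$ with positive eigenvalues, then $a,b,x,s\in V(c,1)$.*

*Proof.* (i) The derivative formulas follow from (8) and the chain rule. By Lemma 2,

$$L(\omega_\mu)^{-1}\big(L(a)^2+L(b)^2\big)L(\omega_\mu)^{-1}\preceq I.$$

Hence $\|L(\omega_\mu)^{-1}[L(a),L(b)]\|\le1$, and (7) gives the bound.

(ii) The elements $\omega$ and $\omega_\mu$ share a Jordan frame, and their corresponding eigenvalues differ by at most $\mu$. This proves the estimate. By (9), the functions $\varphi_\mu$ have a common Lipschitz constant, which passes to their limit.

(iii) If $L(\omega)h=0$, Lemma 2 gives $a\circ h=b\circ h=0$, so $A(\zeta)^*h=0$. This proves the inclusion of ranges. Taking $h=e-c$ gives $a,b\in V(c,1)$, and (6) gives the same for $x$ and $s$. ∎

We now construct the direction. In effect, the construction takes the unitary factor in a polar decomposition of $a+ib$; compare [14, Chapter X]. We obtain this factor by maximization, following the nearest-unitary characterization of Fan and Hoffman [17].

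**Lemma 4.** *For all $a,b\in V$ there exist $p,q\in V$ such that*

$$p^2+q^2=e,\qquad a\circ p+b\circ q=0. \tag{10}$$

*Consequently, for every $\zeta$ there is $d\in V\times V$, independent of $w$, with $Q(d)=e$ and*

$$v(\zeta+td)=v(\zeta)+t^2e\qquad\text{for all }t\in\mathbb R. \tag{11}$$

*Proof.* Let

$$\Sigma:=\{\nu\in V_{\mathbb C}:\ \nu\text{ is invertible and }\nu^{-1}=\bar\nu\}.$$

This set contains $e$. If $\nu=f+ig\in\Sigma$ with $f,g\in V$, then $f^2+g^2=\nu\circ\bar\nu=e$. Thus $\|f\|^2+\|g\|^2=r$, and $\Sigma$ is bounded. It is also closed. Indeed, the relation $P(\nu)P(\bar\nu)=I$ passes to limits, so a limit point is invertible, and inversion is continuous by (5).

Choose $\nu=f+ig\in\Sigma$ maximizing $\langle a,f\rangle+\langle b,g\rangle$. For $h=\sum_jh_jc_j\in V$ and $t\in\mathbb R$, put

$$\gamma_t=\sum_j\exp(ith_j/2)\,c_j.$$

Then $\gamma_t^{-1}=\bar\gamma_t$, and (5) gives

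$$(P(\gamma_t)\nu)^{-1}=P(\bar\gamma_t)\bar\nu=\overline{P(\gamma_t)\nu}.$$

So $t\mapsto P(\gamma_t)\nu$ is a curve in $\Sigma$ through $\nu$. Since $\gamma_t=e+ith/2+O(t^2)$, we have $P(\gamma_t)=I+itL(h)+O(t^2)$. The velocity of the curve at $t=0$ is therefore

$$ih\circ\nu=-h\circ g+i\,h\circ f.$$

Maximality of $\nu$ yields

$$0=-\langle a,h\circ g\rangle+\langle b,h\circ f\rangle=\langle h,\ b\circ f-a\circ g\rangle.$$

As $h$ is arbitrary, $(p,q)=(-g,f)$ satisfies (10).

Now take $(a,b)=T\zeta$ and $d=T^{-1}(p,q)$. Then $Q(d)=e$, and $A(\zeta)d=0$ by (7). Equation (11) follows from (8). ∎

**Remark 1.** The pair $(p,q)$ is easy to compute in the standard cases.

On the SOC of dimension $n\ge3$, write $a=(a_0;a_1)$ and $b=(b_0;b_1)$. Choose $\vartheta$ with $b_0\cos\vartheta=a_0\sin\vartheta$. Choose a unit vector $\xi\in\mathbb R^{n-1}$ orthogonal to $b_1\cos\vartheta-a_1\sin\vartheta$. Then one may take

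$$p=(0;-\xi\sin\vartheta),\qquad q=(0;\xi\cos\vartheta).$$

For real symmetric matrices, let $a+ib=U\Lambda U^T$ be a Takagi factorization, with $U$ unitary and $\Lambda$ nonnegative and diagonal. Then one may take $p+iq=iUU^T$.

## 4. Jacobian Consistency

For $z=(\zeta,y)$, define

$$\Phi(z):=\begin{pmatrix}F(z)\\ \varphi(\zeta)\end{pmatrix},\qquad \Phi_\mu(z):=\begin{pmatrix}F(z)\\ \varphi_\mu(\zeta)\end{pmatrix}.$$

By Lemma 1, the zeros of $\Phi$ are the solutions of (1). Since $F$ is continuously differentiable,

$$\partial\Phi(z)=\left\{\begin{pmatrix}F'(z)\\ [\,M,\ 0\,]\end{pmatrix}:\ M\in\partial\varphi(\zeta)\right\}, \tag{12}$$

and the same relation holds for the B-subdifferentials.

Fix $\zeta$ and write $\omega=\sum_i\sigma_ic_i$ and $\hat\sigma_i=\sqrt{\sigma_i^2+\mu^2}$. Let $\Pi$ be the orthogonal projection onto the range of $L(\omega)$, and put

$$R:=L(\omega)^\dagger A(\zeta),\qquad J:=S-R,\qquad E_\mu:=\Pi-L(\omega_\mu)^{-1}L(\omega).$$

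By (4), the operator $E_\mu$ vanishes on $V_{ij}$ if $\sigma_i=\sigma_j=0$. On every other $V_{ij}$ it is multiplication by

$$1-\frac{\sigma_i+\sigma_j}{\hat\sigma_i+\hat\sigma_j}. \tag{13}$$

**Lemma 5.** *For every $\zeta$, one has $\varphi_\mu'(\zeta)-J=E_\mu R$. Moreover, $\varphi_\mu'(\zeta)\to J$ as $\mu\downarrow0$, and $\|R\|\le\kappa$.*

*Proof.* Lemma 3(iii) gives $A(\zeta)=L(\omega)R$, and clearly $R=\Pi R$. Substituting in (9) proves the identity. By (13), $E_\mu\to0$. The bound on $R$ follows by passing to the limit in (9). ∎

**Lemma 6.** *The function $\varphi$ is differentiable exactly on $\mathcal I$. For every $\zeta$ and every $M\in\partial\varphi(\zeta)$, one has $\Pi(M-J)=0$.*

*Proof.* Differentiability on $\mathcal I$ is part of Lemma 3. By (11),

$$\sqrt{v(\zeta+td)}=\sum_i\sqrt{\sigma_i^2+t^2}\,c_i.$$

If $\zeta\notin\mathcal I$, then some $\sigma_i$ vanishes, and this expression is not differentiable at $t=0$.

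On $\mathcal I$ we have $L(\omega)(S-\varphi'(\zeta))=A(\zeta)$. Taking limits and convex combinations gives $L(\omega)(S-M)=A(\zeta)$ for every $\zeta$ and every $M\in\partial\varphi(\zeta)$. Multiplying by $L(\omega)^\dagger$ yields $\Pi(S-M)=R=\Pi R$, as required. ∎

Following Goldstein [18], define for $\delta>0$

$$\partial_\delta\varphi(\zeta):=\operatorname{conv}\bigcup_{\|\zeta'-\zeta\|_\tau\le\delta}\partial\varphi(\zeta').$$

Let $\partial_{\rm sm}\Phi(z)$ denote the set of all limits of sequences $\Phi'_{\mu_k}(z_k)$ with $z_k\to z$ and $\mu_k\downarrow0$.

**Theorem 1.** *Let $V$ be any Euclidean Jordan algebra of rank $r$, and let $\tau\in(0,4)$ and $w\in\mathcal K$.*

(i) *For every $\zeta$ there is $d$ with $\|d\|_\tau=\sqrt r$ such that, for all $\mu>0$, the points $\zeta\pm\mu d$ lie in $\mathcal I$ and*

$$\varphi_\mu(\zeta)=\tfrac12\big[\varphi(\zeta+\mu d)+\varphi(\zeta-\mu d)\big], \tag{14}$$

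$$\varphi_\mu'(\zeta)=\tfrac12\big[\varphi'(\zeta+\mu d)+\varphi'(\zeta-\mu d)\big]. \tag{15}$$

(ii) *Let $\mu,\delta>0$. The inclusion $\varphi_\mu'(\zeta)\in\partial_\delta\varphi(\zeta)$ holds for all $\zeta$ if and only if $\delta\ge\sqrt r\,\mu$.*

(iii) *For every $z$,*

$$\partial_B\Phi(z)\subset\partial_{\rm sm}\Phi(z)\subset\tfrac12\big(\partial_B\Phi(z)+\partial_B\Phi(z)\big). \tag{16}$$

*Consequently, $\operatorname{conv}\partial_{\rm sm}\Phi(z)=\partial\Phi(z)$ and*

$$\lim_{z'\to z,\ \mu\downarrow0}\operatorname{dist}\big(\Phi_\mu'(z'),\partial\Phi(z)\big)=0. \tag{17}$$

*In particular, $\Phi_\mu$ is Jacobian consistent.*

*Proof.* (i) Take $d$ from Lemma 4, so that $\|d\|_\tau^2=\operatorname{tr}e=r$. By (11), the square root in (2) equals $\omega_\mu\in\operatorname{int}\mathcal K$ at both points $\zeta\pm\mu d$. Lemma 3 and the linearity of $A$ give

$$\varphi(\zeta\pm\mu d)=S\zeta\pm\mu Sd-\omega_\mu,$$

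$$\varphi'(\zeta\pm\mu d)=S-L(\omega_\mu)^{-1}\big(A(\zeta)\pm\mu A(d)\big).$$

Averaging over the two signs proves (14) and (15).

(ii) Sufficiency follows from (15). For necessity, let $\delta<\sqrt r\,\mu$. Put $\hat w=(4-\tau)w$ and $\zeta_t=T^{-1}(te,0)$. We show that, for large $t$, the affine functional

$$\ell(M):=\langle e,(S-M)\zeta_1\rangle$$

separates $\varphi_\mu'(\zeta_t)$ from $\partial_\delta\varphi(\zeta_t)$.

The function $H(p,q):=\langle p,(p^2+q)^{-1/2}\rangle$ is smooth near $(e,0)$. There it satisfies $H(p,0)=r$, and its partial derivative in $q$ at $(e,0)$ is $-\frac12\operatorname{tr}$. Hence

$$H(p,q)=r-\tfrac12\operatorname{tr}q+O\big(\|q\|\,(\|q\|+\|p-e\|)\big). \tag{18}$$

Let $\|\zeta'-\zeta_t\|_\tau\le\delta$, and write $T\zeta'=(te+\alpha,\beta)$, where $\|\alpha\|^2+\|\beta\|^2\le\delta^2$. For $t>\delta$ we have $te+\alpha\in\operatorname{int}\mathcal K$. So $\zeta'\in\mathcal I$ and $\partial\varphi(\zeta')=\{\varphi'(\zeta')\}$.

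By (7), $A(\zeta')\zeta_1=te+\alpha$. Also, $L(g)^{-1}e=g^{-1}$ for every $g\in\operatorname{int}\mathcal K$. Lemma 3 and (18) now give, for large $t$,

$$\ell(\varphi'(\zeta'))=H\Big(e+\frac\alpha t,\ \frac{\beta^2+\hat w}{t^2}\Big)\ \ge\ r-\frac{\delta^2+\operatorname{tr}\hat w}{2t^2}-\frac C{t^3},$$

where $C$ does not depend on $\zeta'$ or $t$. The same lower bound holds for $\ell$ on all of $\partial_\delta\varphi(\zeta_t)$. On the other hand,

$$\ell(\varphi_\mu'(\zeta_t))=H\Big(e,\ \frac{\mu^2e+\hat w}{t^2}\Big)=r-\frac{r\mu^2+\operatorname{tr}\hat w}{2t^2}+O(t^{-4}).$$

Since $r\mu^2>\delta^2$, this value is below the lower bound when $t$ is large.

(iii) By (12) and the continuity of $F'$, it is enough to consider the rows belonging to $\varphi$.

Let $M\in\partial_B\varphi(\zeta)$. By Lemma 6, $M=\lim\varphi'(\zeta_k)$ for some $\zeta_k\in\mathcal I$ tending to $\zeta$. By (9), we can choose $\mu_k\downarrow0$ with $\|\varphi'_{\mu_k}(\zeta_k)-\varphi'(\zeta_k)\|\le1/k$. This proves the first inclusion.

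Next, let $\zeta_k\to\zeta$ and $\mu_k\downarrow0$, and let $d_k$ be the direction given by (i) at $\zeta_k$. Since $\|d_k\|_\tau=\sqrt r$, both sequences $\zeta_k\pm\mu_kd_k$ tend to $\zeta$. The Jacobians $\varphi'(\zeta_k\pm\mu_kd_k)$ are bounded, so along a subsequence they converge to elements $M_\pm\in\partial_B\varphi(\zeta)$. By (15), $\varphi'_{\mu_k}(\zeta_k)\to\frac12(M_++M_-)$ along that subsequence. This proves the second inclusion.

Taking convex hulls in (16) gives $\operatorname{conv}\partial_{\rm sm}\Phi(z)=\partial\Phi(z)$. Finally, $\Phi_\mu'(z')$ is bounded for $z'$ near $z$, and all its cluster points as $(z',\mu)\to(z,0)$ lie in $\partial\Phi(z)$. This gives (17). ∎

**Remark 2.** The assumption $\tau>0$ cannot be dropped. For $\tau=0$, $w=0$, and $V=\mathbb R$, the function $\varphi=x+s-|x-s|$ is affine on each side of the diagonal, but $\varphi_\mu'$ differs from $\varphi'$ at every point off the diagonal. So for balls of any fixed radius, the inclusion in (ii) fails far from the diagonal.

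We next compute the distance at a fixed point.

**Theorem 2.** *Let $\tau\in(0,4)$, $w\in\mathcal K$, and $z=(\zeta,y)$. Put $\Delta(\mu):=\operatorname{dist}(\Phi_\mu'(z),\partial\Phi(z))$.*

(i) *For every $\mu>0$, the operator $J$ is a point of $\partial\varphi(\zeta)$ nearest to $\varphi_\mu'(\zeta)$, and*

$$\Delta(\mu)=\|E_\mu R\|=\big\|\big(L(\omega)^\dagger-L(\omega_\mu)^{-1}\big)A(\zeta)\big\|. \tag{19}$$

*In particular, $\Delta\equiv0$ if $\zeta=0$. In general, $\Delta(\mu)$ is the maximum of the corresponding norms over the simple factors of $V$.*

*In the remaining parts, assume that $V$ is simple and $\zeta\ne0$. Let $\sigma$ be the smallest positive eigenvalue of $\omega$, and let $\rho:=\|R\|$. Then $0<\rho\le\kappa$.*

(ii) *One has $\Delta(\mu)\le\rho\,\eta(\mu)$, where*

$$\eta(\mu):=\begin{cases}1-\dfrac{\sigma}{\sqrt{\sigma^2+\mu^2}},&\zeta\in\mathcal I,\\[3mm] 1-\dfrac{\sigma}{\sqrt{\sigma^2+\mu^2}+\mu},&\zeta\notin\mathcal I.\end{cases} \tag{20}$$

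*Hence, given $\varepsilon>0$, one has $\Delta(\mu)<\varepsilon$ whenever $0<\mu<\bar\mu$, where*

$$\bar\mu:=\begin{cases}\dfrac{\sigma\sqrt{\varepsilon(2\rho-\varepsilon)}}{\rho-\varepsilon},&\zeta\in\mathcal I,\ \varepsilon<\rho,\\[3mm] \dfrac{\sigma\,\varepsilon(2\rho-\varepsilon)}{2\rho(\rho-\varepsilon)},&\zeta\notin\mathcal I,\ \varepsilon<\rho,\\[3mm] +\infty,&\varepsilon\ge\rho.\end{cases} \tag{21}$$

*If $x$ and $s$ are real multiples of $\omega$, and in particular if $v$ has rank one, then $\Delta(\mu)=\rho\,\eta(\mu)$ for all $\mu>0$. In that case, $\Delta(\mu)<\varepsilon$ holds exactly when $\mu<\bar\mu$.*

(iii) *Let $c$ be as in Lemma 3, and let $\Pi_{1/2}$ be the orthogonal projection onto $V(c,\frac12)$. Then*

$$\lim_{\mu\downarrow0}\frac{\Delta(\mu)}{\mu^2}=\tfrac12\|P(\omega)^{-1}R\|>0\qquad\text{if }\zeta\in\mathcal I,$$

$$\lim_{\mu\downarrow0}\frac{\Delta(\mu)}{\mu}=\tfrac12\|L(\omega)^\dagger\Pi_{1/2}R\|>0\qquad\text{if }\zeta\notin\mathcal I.$$

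*Proof.* (i) By (12), $\Delta(\mu)=\operatorname{dist}(\varphi_\mu'(\zeta),\partial\varphi(\zeta))$. Lemma 5 and Theorem 1(iii) show that $J\in\partial\varphi(\zeta)$. For any $M\in\partial\varphi(\zeta)$, Lemmas 5 and 6 give

$$\|\varphi_\mu'(\zeta)-M\|\ge\|\Pi(\varphi_\mu'(\zeta)-M)\|=\|\Pi E_\mu R\|=\|E_\mu R\|.$$

Equality holds for $M=J$, which proves (19). The operator in (19) vanishes if $\zeta=0$, and it is block diagonal with respect to the simple factors.

Now let $V$ be simple and $\zeta\ne0$. Then $A(\zeta)\zeta=Q(\zeta)\neq0$. Since $A(\zeta)=L(\omega)R$, both $\omega$ and $R$ are nonzero. The bound $\rho\le\kappa$ is in Lemma 5.

(ii) We claim that $\|E_\mu\|=\eta(\mu)$. Put $\hat\sigma=\sqrt{\sigma^2+\mu^2}$.

If $\sigma_i,\sigma_j>0$, then $\sigma_i/\hat\sigma_i$ and $\sigma_j/\hat\sigma_j$ are at least $\sigma/\hat\sigma$. So (13) is at most $1-\sigma/\hat\sigma$, with equality when $i=j$ and $\sigma_i=\sigma$.

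If $\sigma_j=0<\sigma_i$, then (13) equals $1-\sigma_i/(\hat\sigma_i+\mu)$, which decreases in $\sigma_i$. Its largest value is $1-\sigma/(\hat\sigma+\mu)$, and this exceeds $1-\sigma/\hat\sigma$. Such pairs occur exactly when $\zeta\notin\mathcal I$. All the spaces $V_{ij}$ are nonzero because $V$ is simple, so the claim follows.

Now (19) gives $\Delta(\mu)\le\rho\,\eta(\mu)$. The function $\eta$ increases strictly from $0$ towards $1$, and solving $\rho\,\eta(\mu)=\varepsilon$ gives (21).

If $x$ and $s$ are multiples of $\omega$, then (7) gives $R(h,k)=\Pi(\gamma_1h+\gamma_2k)$ for some real $\gamma_1,\gamma_2$. Thus $RR^*=\rho^2\Pi$, and

$$\|E_\mu R\|^2=\|E_\mu RR^*E_\mu\|=\rho^2\eta(\mu)^2.$$

If $v$ has rank one, then $V(c,1)=\mathbb R\omega$, and Lemma 3(iii) shows that we are in this case.

(iii) As $\mu\downarrow0$, expression (13) equals

$$\frac{\mu^2}{2\sigma_i\sigma_j}+O(\mu^4)\quad\text{if }\sigma_i,\sigma_j>0,\qquad\qquad \frac{\mu}{\sigma_i}+O(\mu^2)\quad\text{if }\sigma_j=0<\sigma_i.$$

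The Peirce spaces of the second kind sum to $V(c,\frac12)$. By (4), it follows that $E_\mu/\mu^2\to\frac12P(\omega)^{-1}$ if $\zeta\in\mathcal I$, and $E_\mu/\mu\to\frac12L(\omega)^\dagger\Pi_{1/2}$ otherwise. Together with (19), this gives both limits. The first is positive because $R\ne0$.

For the second, note that $L(\omega)^\dagger$ restricts to an invertible operator on $V(c,\frac12)$ and commutes with $\Pi_{1/2}$. So it suffices to show that $\Pi_{1/2}A(\zeta)\neq0$. One of $a,b$ is nonzero, say $a$; the other case is the same.

Take a Jordan frame of $V(c,1)$ that diagonalizes $a$, and complete it by a Jordan frame of $V(c,0)\ne\{0\}$. Choose a member of the first frame at which $a$ has an eigenvalue $\lambda\ne0$, and any member of the second frame. Since $V$ is simple, the Peirce space of this pair contains some $h\ne0$. Then $h\in V(c,\frac12)$, and

$$\Pi_{1/2}A(\zeta)T^{-1}(h,0)=\Pi_{1/2}(a\circ h)=\lambda h/2\neq0.\qquad∎$$

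**Remark 3.** Consider the setting of [10], with $\tau=3$ and $\mathcal K$ an SOC of dimension at least three. Every nonzero boundary element has rank one. Thus $\rho\,\eta(\mu)$ is the exact distance whenever $\zeta\neq0$ and $v=(v_0;v_1)$ lies on the boundary, with $\sigma=\sqrt{2v_0}$. At points of $\mathcal I$, the threshold (21) has order $\sqrt\varepsilon$ as $\varepsilon\downarrow0$, whereas the threshold in [10, Theorem 1(ii)] has order $\varepsilon$.

As printed, the latter statement also needs a correction. Take $w=0$, $x=3e$, $s=0$, and tolerance $1/2$. Condition (95) of [10] permits $\rho=\sqrt5/2$, and their formula (96) then declares every $\mu>0$ admissible. However, Theorem 2 gives $\Delta(3\sqrt3)=\sqrt5/4>1/2$.

The next result shows that identity (14) characterizes the smoothing term, up to scaling on each simple factor.

**Proposition 1.** *Let $\tau\in(0,4)$ and $w,u\in\mathcal K$, and put $\psi_\mu(\zeta):=x+s-\sqrt{v+\mu^2u}$. The following are equivalent.*

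(a) *For every $\zeta$ there is $d$ such that $\psi_\mu(\zeta)=\frac12[\varphi(\zeta+\mu d)+\varphi(\zeta-\mu d)]$ for all $\mu>0$.*

(b) *On each simple factor of $V$, the element $u$ is a multiple of the unit.*

*Proof.* If (b) holds, apply (14) on each factor and rescale $d$ there.

Assume (a), and put $\omega_\pm=\sqrt{v(\zeta\pm\mu d)}$. Then $\omega_++\omega_-=2\sqrt{v+\mu^2u}$. Dividing by $\mu$ and letting $\mu\to\infty$ gives $Q(d)=u$. Hence, by (8),

$$(\omega_+-\omega_-)^2=2(\omega_+^2+\omega_-^2)-(\omega_++\omega_-)^2=0.$$

So $\omega_+=\omega_-$ and $A(\zeta)d=0$. Thus, for every $(a,b)$, there are $p,q$ with $p^2+q^2=u$ and $a\circ p+b\circ q=0$.

Let $c$ be any idempotent, and use the subscripts $1,\frac12,0$ for Peirce components relative to $c$. Take $(a,b)=(te,2c-e)$ with $t>0$. The linear equation becomes $tp+q_1-q_0=0$, that is,

$$p_{1/2}=0,\qquad q_1=-tp_1,\qquad q_0=tp_0.$$

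Therefore

$$u_{1/2}=2(q_1+q_0)\circ q_{1/2}=2t\,(p_0-p_1)\circ q_{1/2}.$$

Since $\|p\|^2+\|q\|^2=\operatorname{tr}u$ for every $t$, letting $t\downarrow0$ shows that $u$ is orthogonal to $V(c,\frac12)$.

Now let $c_i,c_j$ be two spectral idempotents of $u$ in the same simple factor. Choose $h\in V_{ij}$ with $h^2=c_i+c_j$. Then $c=\frac12(c_i+c_j+h)$ is an idempotent, and $c_i-c_j\in V(c,\frac12)$. Hence $\langle u,c_i\rangle=\langle u,c_j\rangle$, which proves (b). ∎

Finally, Theorem 1 shows that a local Jacobian smoothing method does not need to evaluate a threshold such as (21).

**Corollary 1.** *Let $\tau\in(0,4)$ and $w\in\mathcal K$. Suppose that $\Phi(z^*)=0$ and that every element of $\partial\Phi(z^*)$ is nonsingular. If $z_0$ is sufficiently close to $z^*$, then the iteration*

$$z_{k+1}=z_k-\Phi'_{\mu_k}(z_k)^{-1}\Phi(z_k),\qquad 0<\mu_k\le\|\Phi(z_k)\|^2,$$

*is well defined until it reaches $z^*$, and it either reaches $z^*$ or converges to it superlinearly.*

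*Proof.* By (17) and the compactness of $\partial\Phi(z^*)$, the inverses $\Phi_\mu'(z)^{-1}$ exist and are uniformly bounded for $(z,\mu)$ near $(z^*,0)$.

The map $\varphi$ is Lipschitz and semialgebraic, and such maps are semismooth [19]. Since $\varphi(\zeta^*)=0$, this gives

$$\varphi(\zeta')-\varphi'(\zeta')(\zeta'-\zeta^*)=o(\|\zeta'-\zeta^*\|)\qquad\text{as }\zeta'\to\zeta^*\text{ in }\mathcal I.$$

With $\zeta_\pm=\zeta\pm\mu d$, equations (14) and (15) yield

$$\varphi_\mu(\zeta)-\varphi_\mu'(\zeta)(\zeta-\zeta^*)=\frac12\sum_\pm\big[\varphi(\zeta_\pm)-\varphi'(\zeta_\pm)(\zeta_\pm-\zeta^*)\big]+\frac\mu2\big[\varphi'(\zeta_+)-\varphi'(\zeta_-)\big]d.$$

The right-hand side is $o(\|\zeta-\zeta^*\|+\mu)+O(\mu)$. By Lemma 3(ii) and the continuous differentiability of $F$,

$$\|\Phi(z)-\Phi_\mu'(z)(z-z^*)\|=o(\|z-z^*\|+\mu)+O(\mu). \tag{22}$$

Letting $\mu\downarrow0$ in (22) and using the bound on the inverses shows that $z^*$ is an isolated zero of $\Phi$. Since $\mu_k=O(\|z_k-z^*\|^2)$, estimate (22) and the same bound give $\|z_{k+1}-z^*\|=o(\|z_k-z^*\|)$. The assertion follows by induction. ∎

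## 5. Conclusions

For $\tau\in(0,4)$ and any fixed weight in a symmetric cone, the Jacobian of the smoothing function (3) is the midpoint of two nearby Jacobians of (2). This identity gives a Goldstein inclusion with optimal radius and Jacobian consistency along moving points. We have also computed the distance to the Clarke subdifferential. On a simple algebra and for $(x,s)\ne(0,0)$, it has exact order $\mu^2$ at differentiability points and exact order $\mu$ at all other points. The midpoint identity does not extend to $\tau=0$, nor to smoothing terms $\mu^2u$ in which $u$ is not a multiple of the unit on each simple factor.
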